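# Squares Are Not Enough: Output Layers and the Expressiveness of Low Rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low rank transition model consists of two embeddings whose inner products must be probabilities. Softmax output layers guarantee this but lose expressiveness. We ask whether squared, or more generally semidefinite, output layers can approximate every rank $d$ MDP with width $\mathrm{poly}(d)$. At any fixed accuracy they can, provided the transition densities have light tails. In general they cannot: we construct an explicit rank $d$ MDP on which every semidefinite model of width $\exp((\ln d)^{1.03})$ has total variation error $1-o(1)$. The proof rests on a recursive mod 3 function that is tightly bounded above by a polynomial of degree $k$, yet is scrambled by noise of rate $k^{-1.03}$.

## 1 Introduction

Model-based representation learning fits a transition operator of the form $T(y\mid x,a)=\langle\phi(x,a),\mu(y)\rangle$. Agarwal, Kakade, Krishnamurthy and Sun (2020) showed that this can be combined with efficient exploration. Their algorithm, FLAMBE, maximizes likelihood over a product class $\Phi\times\Upsilon$ and samples from the fitted pair. Both steps treat every pair in the class as a transition operator.

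This raises a first question: how should $\Phi$ and $\Upsilon$ be built so that every pair is valid? The usual device is a fixed output layer, or *head*, on each of the two networks. Agarwal et al. mention the softmax, but they also prove that it can require exponentially many coordinates. The natural alternative is to square a signed inner product, or to add several such squares. This allows cancellation while keeping probabilities nonnegative.

The second question is whether squares suffice. Since a learned model only has to be accurate in total variation, lower bounds for exact factorizations do not decide this. We show that squares suffice for a broad class of operators, and that in general they fail at polynomial width for every fixed error below $1$.

| Source | Head | Operators | Error | Width |
|---|---|---|---|---|
| Agarwal et al. (2020) | softmax | worst case | $0$ | $\ge 2^{\Omega(\sqrt d)}$ |
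| Implied by Ambainis et al. (2003) | softmax | worst case | small constant | $\ge 2^{d^{\Omega(1)}}$ |
| Lee et al. (2015) | semidefinite | worst case | $0$ | $\ge 2^{d^{\Omega(1)}}$ |
| Theorem 2(a) | squared | light tails | any constant | $\le d^{O(1)}$ |
| Theorem 2(b) | squared | polynomial densities | any constant | $\le\exp(O(\ln^3 d))$ |
| **Theorem 3** | semidefinite | polynomial densities | $1-o(1)$ | $\ge\exp((\ln d)^{1.03})$ |

*Table 1: Width needed to represent operators of rank at most $d$.*

**Our contributions.**

1. **When squares suffice.** Squared heads of polynomial width approximate every low rank operator with sub-exponential density ratios. For operators whose densities are low degree polynomials, quasi-polynomial width suffices with no tail condition.
2. **A robust separation.** In general, no semidefinite head of polynomial width achieves any nontrivial constant accuracy. To our knowledge, this is the first superpolynomial separation between rank and positive semidefinite rank at a fixed total variation error.

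## 2 Low rank MDPs and output layers

We consider episodic MDPs with finite state and action spaces, a fixed start state, and transition operators $T_0,\dots,T_{H-1}$. We write $z=(x,a)$ for a state-action pair and $y$ for a next state. The MDP has *rank at most $d$* if each $T_h$ factors as $\langle\phi(z),\mu(y)\rangle$ in $\mathbb R^d$. The norm conditions of Agarwal et al. can always be met by putting the symmetric convex hull of the vectors $\phi(z)$ in John position.

**Definition 1.** A transition operator $\hat T$ is a *semidefinite model of width $D$* if
$$\hat T(y\mid z)=\operatorname{tr}(\phi(z)\mu(y))$$
for positive semidefinite $D\times D$ matrices $\phi(z),\mu(y)$, real or complex.

Such a model has rank at most $D^2$. The separate constraints $\operatorname{tr}\phi(z)=1$ and $\sum_y\mu(y)=I$ make every pair valid. Diagonal matrices give the *softmax head*, that is, simplex features with $D$ latent variables. Rank one matrices give the *squared head*
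$$\hat T(y\mid z)=\langle\psi(z),m(y)\rangle^2,\qquad \|\psi(z)\|_2=1,\quad \sum_y m(y)m(y)^\top=I .$$
By Gouveia et al. (2013), the definition also covers, up to a constant factor in width, any head that confines $\phi$ to a convex body described by a semidefinite program of size $D$.

**Learning goal.** We use the system identification criterion of Agarwal et al.:
$$\forall\pi,h:\qquad \mathbb E\Big[\mathrm{TV}\big(\hat T_h(\cdot\mid x_h,a_h),\,T_h(\cdot\mid x_h,a_h)\big)\;\Big|\;\pi\Big]\le\varepsilon. \tag{1}$$
Here TV is half the $\ell_1$ distance, so $\varepsilon=1$ is trivial. The embeddings may be arbitrary functions. Our lower bound therefore holds for networks of any size and with any amount of data.

## 3 Related work

Validity of the fitted pair is a recurring issue for low rank MDPs. Zhang et al. (2022) address normalization through contrastive estimation, and Ren et al. (2023) use latent variable models. Squared and semidefinite probability models are studied by Glasser et al. (2019) and Rudi and Ciliberto (2021).

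**Positive semidefinite rank.** The least width of an exact model is its positive semidefinite rank. Its logarithm is the number of qubits needed to sample the associated joint distribution (Jain et al., 2013). Ambainis et al. (2003) show that quantum sampling can beat classical sampling exponentially at constant error. We use their idea of approximating the entrywise square root.

The closest work is that of Lee, Raghavendra and Steurer (2015), who separate rank from positive semidefinite rank by lifting sum-of-squares lower bounds. We borrow their pointer construction and their random restriction step. Their knapsack examples are quadratic and have light tails, so Theorem 2 gives them polynomial width at any fixed error. A recent preprint (arXiv:2612.35578) proves exponential exact lower bounds and notes that its hard matrix has polynomial size approximations. The exponential separation of Sinha and de Wolf (2019) concerns a different task, computing a function on worst-case inputs.

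**Bounded independence.** Polynomials that bound a function pointwise are dual to $k$-wise independent distributions (Bazzi, 2009; Benjamini et al., 2012). Boppana et al. (2019) study how much independence forces the Hamming weight to equidistribute modulo an integer. Amplifying a constant factor gap by recursion goes back at least to Nisan and Wigderson (1995).

## 4 Expressiveness of output layers

We first observe that validity is cheap when the head may depend on the model class.

**Proposition 1.** *Let $\Theta$ be a finite class of at least two operators of rank at most $d$. There are embeddings $(\phi_\theta,\mu_\theta)_{\theta\in\Theta}$ of dimension $O(d^3\ln|\Theta|)$ such that $(\phi_\theta,\mu_\theta)$ represents $\theta$ exactly and every pair $(\phi_{\theta'},\mu_\theta)$ is a transition operator.*

Thus the product structure in FLAMBE costs only a polynomial factor. However, the construction starts from a list of operators already known to be valid. The squared head needs no such list, and it is expressive in two broad cases.

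**Theorem 2.** *Let $\varepsilon\in(0,1)$ and write $T(y\mid z)=p_z(y)\nu(y)$ for a distribution $\nu$. In each case below, there is a squared model $\hat T$ of width $D$ with $\max_z\mathrm{TV}(\hat T(\cdot\mid z),T(\cdot\mid z))\le\varepsilon$.*

*(a) If $T$ has rank at most $d$ and $\mathbb E_\nu e^{p_z/B}\le2$ for all $z$, then $D\le(d+1)^{\lceil24B/\varepsilon^2\rceil}$.*

*(b) Suppose $\nu$ is the law of $M$ independent Bernoulli$(1/3)$ bits and every $p_z$ has degree at most $k$, where $k\ge1$. Then $T$ has rank at most $d:=(M+1)^k$, and $D\le\exp(O(\varepsilon^{-3}\ln^3d))$.*

Applying the theorem at each time step yields (1). The bias $1/3$ in part (b) is chosen to match our lower bound. At fixed $B$ and $\varepsilon$, part (a) gives polynomial width however large the exact latent variable dimension may be. We next show that its tail condition cannot be dropped.

## 5 Main results

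### 5.1 Description of the environment

From here on, except in the proof of Theorem 2(a), $\nu$ denotes independent Bernoulli$(1/3)$ bits. Expectations and $L_2$ norms over bits refer to $\nu$. The noise operator $U_\rho$ keeps each bit with probability $\rho$ and resamples it otherwise.

Fix $n=6003$. A *gate* reads $n$ bits and outputs $1$ exactly when their sum is divisible by $3$. Take $t$ disjoint complete $n$-ary trees of gates, each of depth $t$. Let $F$ be the AND of their roots, a function of $N=tn^t$ bits. Theorem 4 below constructs a low degree polynomial $P\ge F$ with almost the same mean as $F$.

The MDP has horizon $2$ and a single action. The first transition draws a uniform vector of pointers $x\in\{1,\dots,b\}^N$. The second draws an array $y\in\{0,1\}^{N\times b}$ from
$$T(y\mid x)=\frac{P(y[x])}{\mathbb EP}\,\nu(y),\qquad y[x]:=(y_{1,x_1},\dots,y_{N,x_N}). \tag{2}$$
Informally, the pointed entries are conditioned to satisfy $F$, and all other entries are noise. The parameter $b$ is set in Appendix C.

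### 5.2 Theoretical results

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large $d$, one of the MDPs above has rank at most $d$ and the following property. Every semidefinite model $\hat T$ of width at most $\exp((\ln d)^{1.03})$ satisfies*
$$\mathbb E_x\,\mathrm{TV}\big(\hat T(\cdot\mid x),T(\cdot\mid x)\big)\ge1-(\ln d)^{-c}.$$

So semidefinite heads of polynomial width cannot guarantee (1) for any fixed $\varepsilon<1$. In quantum terms, there are joint distributions of rank $d$ that need $(\ln d)^{1.03}$ qubits to sample within total variation $1/3$ without shared randomness. Indeed, conditioning such a sampler on $x$ gives a model with average error at most $2/3$.

The separation comes from the gap between $3003$ and $4000$ in the next statement.

**Theorem 4.** *For all sufficiently large $t$, the function $F$ has mean $3^{-t}$, and:*

*(a) there is a polynomial $P\ge F$ of degree at most $t\cdot3003^t$ with $\mathbb E[P-F]\le2e^{-2t}$;*

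*(b) $\|U_\rho F\|_2^2\le2^{-t}\|F\|_2^2$ for $\rho=1-4000^{-t}$.*

**Challenges in the analysis.** The square root of a sum of squares of degree $k$ polynomials is stable under noise of rate much smaller than $1/k$. The first challenge is to find a nonnegative polynomial that lacks this property. The character $e^{2\pi i|w|/3}$ of $n$ bits has its Fourier weight near degree $2n/3$. However, it is the square of $e^{\pi i|w|/3}$, whose weight lies near degree $2n/9$. Truncating first and then squaring gives an $L_1$ approximation of degree only slightly above $4n/9$. A commutator identity upgrades this to pointwise bounds, which we need because (2) must be exactly nonnegative.

The second challenge is to compound this constant gain. If we approximate each gate separately, errors multiply up the tree. We instead approximate whole products of gates at once. The error is then exponentially small in the total degree of the layer, which pays for the size of all the coefficients produced so far.

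The third challenge is that a model of small width need not be a low degree polynomial. We show that after a little noise, its matrix square root is nearly a polynomial, by a bound on entropy production. Random pointers then reduce the relevant degree to about the logarithm of the width.

## 6 Discussion

Signed low rank features are superpolynomially more expressive than every semidefinite head, even at the weakest constant accuracy. Theorem 2(a) shows that this advantage requires heavy-tailed density ratios. The separation is asymptotic, with large constants. It concerns system identification and gives no lower bound for optimizing a single reward.

Two questions remain open. For polynomial densities the worst-case width is quasi-polynomial and not polynomial, but we have not proved a quasi-polynomial upper bound for all rank $d$ operators. We also do not know whether some fixed head that is not semidefinite works for all of them in polynomial dimension.

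## A Proofs for the structural results

We use the orthonormal basis $\chi_\alpha(w)=\prod_{j\in\alpha}(3w_j-1)/\sqrt2$, in which $U_\rho\chi_\alpha=\rho^{|\alpha|}\chi_\alpha$. Degree in this basis equals multilinear degree. We write $R_\alpha$ for the coefficients of a scalar or matrix valued function $R$.

**Proof of Proposition 1.** Apply John's theorem to the convex hull of the rows of $\theta$, padding with zero coordinates. This gives $\theta(y\mid z)=c_\theta(y)+\langle L_\theta(y),v_\theta(z)\rangle$ with $v_\theta(z)\in\mathbb R^d$ and $\|v_\theta(z)\|\le d$, where $c_\theta+\langle L_\theta,v\rangle$ is a distribution whenever $\|v\|\le1$.

By Hoeffding's inequality for random sign vectors, there are unit vectors $w_\theta$ in dimension $O(d^2\ln|\Theta|)$ with $|\langle w_\theta,w_{\theta'}\rangle|\le1/d$ for $\theta\ne\theta'$. Put
$$\phi_\theta=(1,\;v_\theta\otimes w_\theta),\qquad \mu_\theta=(c_\theta,\;L_\theta\otimes w_\theta).$$
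A matched pair gives $\theta$. A mismatched pair gives $c_\theta+\langle L_\theta,v\rangle$ with $v=\langle w_\theta,w_{\theta'}\rangle v_{\theta'}(z)$, and $\|v\|\le1$. ∎

**Proof of Theorem 2.** Let $V\subset L_2(\nu)$ have orthonormal basis $e_1,\dots,e_D$, and set $m(y)=\sqrt{\nu(y)}\,(e_j(y))_j$. The resulting squared head represents $g^2\nu$ for every unit vector $g\in V$. If $p$ is a density and $g$ is the normalized projection of $\sqrt p$ onto $V$, then
$$\mathrm{TV}(p\nu,g^2\nu)\le\tfrac12\|\sqrt p-g\|_2\,\|\sqrt p+g\|_2=\sqrt{1-\langle\sqrt p,g\rangle^2}=\operatorname{dist}(\sqrt p,V). \tag{3}$$

*(a)* Let $V$ consist of the polynomials of degree at most $j$ in a basis of $\operatorname{span}\{p_z\}$. Then $\dim V\le(d+1)^j$.

Truncating the Chebyshev series of the absolute value gives a polynomial $q$ of degree $j$ with $|q(s)-\sqrt s|\le1/j$ on $[0,1]$. Since $|q|\le2$ on $[0,1]$, Chebyshev's growth bound gives $|q(s)|\le2(4s)^j$ for $s\ge1$. Hence $|q(s)-\sqrt s|^2\le9(4s)^{2j}\le9e^{3js}$ for $s\ge1$. With $L=12Bj$,
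$$\mathbb E\big(\sqrt{p_z}-\sqrt L\,q(p_z/L)\big)^2\le\frac L{j^2}+9L\,\mathbb E\big[e^{p_z/4B}\mathbf 1\{p_z>L\}\big]\le L\big(j^{-2}+18e^{-9j}\big)\le\frac{24B}j .$$
Take $j=\lceil24B/\varepsilon^2\rceil$ and apply (3).

*(b)* Fix $p=p_z$. For any $\sigma$ with $|\sigma|\le1$, the map $\rho\mapsto\mathbb E[\sigma U_\rho p]$ is a polynomial of degree at most $k$, bounded by $1$ on $[0,1]$. By Markov's polynomial inequality, its derivative there is at most $2k^2$ in absolute value. So $p\nu$ and $(U_{e^{-s}}p)\nu$ are within total variation $k^2s$.

Since $|\chi_\alpha|\le2^{|\alpha|/2}$, we have $p\le\sum_{|\alpha|\le k}2^{|\alpha|}\le\Lambda:=(2M+1)^k$. Apply Lemma 7 in width $1$ with $\eta=\varepsilon/(2k^2)$. It gives $s<\eta$ such that $\sqrt{U_{e^{-s}}p}$ has Fourier weight at most $\varepsilon^2/4$ above degree $j=\lceil2k^2\varepsilon^{-3}\ln(e\Lambda)\rceil$.

Let $V$ be the polynomials of degree at most $j$. By (3) the total error is at most $\varepsilon$, and $\ln\dim V\le j\ln(M+1)=O(\varepsilon^{-3}\ln^3d)$. ∎

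## B Analysis of the mod 3 tree

For one bit $w$, we have $\mathbb Ee^{2\pi iw/3}=e^{i\pi/6}/\sqrt3$. As $n\equiv3\pmod6$, a gate outputs $1$ with probability
$$\tfrac13\big(1+2\cdot3^{-n/2}\cos(n\pi/6)\big)=\tfrac13.$$
The node values at each depth are therefore independent Bernoulli$(1/3)$ bits, and $\mathbb EF=3^{-t}$.

For a multilinear polynomial $Q$ in $0/1$ variables, let $|Q|_1$ be the sum of the absolute values of its monomial coefficients.

**Lemma 5.** *Let $r\ge200$ be an integer, and let $Y$ be the product of at most $r$ gates with disjoint inputs. There are real polynomials $Q^-\le Y\le Q^+$ in these inputs with*
$$\deg Q^\pm\le3003r,\qquad \mathbb E[Q^+-Q^-]\le e^{-4.5r},\qquad |Q^\pm|_1\le10^{3003r}.$$

**Proof.** Let $S_v$ be the input sum of gate $v$. Then $Y$ is the average of $\cos(2\pi X/3)$ over the linear forms $X=\sum_v\sigma_vS_v$ with $\sigma_v\in\{-1,0,1\}$. Fix one such $X$, and note that $|X|\le nr$. Set $m=\lceil nr/4\rceil$, let $\Pi$ be the orthogonal projection onto degree at most $m$, and put $u_\tau=e^{i\tau X}$ for $0\le\tau\le\pi/3$.

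*Fourier tail.* The function $u_\tau$ is a product of at most $nr$ single-bit factors of modulus one. Each has variance at most $\frac89\sin^2(\tau/2)\le\frac29$. The Fourier weight of $u_\tau$ is thus distributed over degrees like a sum of at most $nr$ independent Bernoulli variables with means at most $2/9$. Since $\frac14-\frac29=\frac1{36}$, Hoeffding's inequality gives
$$\|u_\tau^{\ge m}\|_2\le e^{-nr/1296}.$$

*Pointwise error.* Multiplication by $X$ is self-adjoint and raises degree by at most one, so it also lowers degree by at most one. Writing superscripts for homogeneous Fourier parts,
$$c_\tau:=(\Pi X-X\Pi)u_\tau=\Pi Xu_\tau^{=m+1}-(I-\Pi)Xu_\tau^{=m}.$$
The two terms on the right are orthogonal. Hence $c_\tau$ has degree at most $m+1$ and $\|c_\tau\|_2\le nr\,e^{-nr/1296}$.

At every point of the cube,
$$\frac{d}{d\tau}\big(e^{-i\tau X}\,\Pi u_\tau\big)=i\,e^{-i\tau X}c_\tau,\qquad \Pi u_0=1 .$$
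Write $u=u_{\pi/3}$. Integrating and applying Cauchy–Schwarz gives the pointwise bound
$$|u-\Pi u|^2\le W:=\frac\pi3\int_0^{\pi/3}|c_\tau|^2\,d\tau .$$
The function $W$ is a polynomial of degree at most $2m+2\le3003r$. Its mean is at most $\kappa^2$, where $\kappa:=2nr\,e^{-nr/1296}\le1$.

*Squaring.* Since $|u|=1$,
$$|u^2-(\Pi u)^2|\le2\sqrt W+W\le E:=\kappa+W/\kappa+W,\qquad \mathbb E[E]\le3\kappa .$$
So $\cos(2\pi X/3)=\operatorname{Re}u^2$ lies between the polynomials $\operatorname{Re}[(\Pi u)^2]\pm E$. Let $Q^\pm$ be their averages over $X$. These have the stated degree. Since $n/1296>4.63$ and $r\ge200$, we have $\mathbb E[Q^+-Q^-]\le6\kappa\le e^{-4.5r}$.

*Coefficients.* The indicator of a point $w\in\{0,1\}^M$ has coefficient norm $2^{M-|w|}=3^M\nu(w)$. Hence $|Q|_1\le3^M\mathbb E|Q|$ for any $Q$ on $M$ bits. Here $M\le nr$ and $\mathbb E|Q^\pm|\le2$, so $|Q^\pm|_1\le2\cdot3^{nr}\le10^{3003r}$. ∎

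**Proof of Theorem 4(a).** Let $t\ge200$ and $r_s=t\cdot3003^s$. We construct multilinear polynomials $P_s$ in the node values at depth $s$ such that
$$\deg P_s\le r_s,\qquad |P_s|_1\le10^{r_1+\dots+r_s}\le e^{2.5r_s}.$$
Start with $P_0=F$, the product of the $t$ roots. Each monomial of $P_s$ is a product of at most $r_s$ gates. Apply Lemma 5 to it with $r=r_s$, and replace it by $Q^+$ if its coefficient is positive and by $Q^-$ otherwise. The result $P_{s+1}$ obeys the next degree and coefficient bounds, and
$$P_{s+1}\ge P_s,\qquad \mathbb E[P_{s+1}-P_s]\le|P_s|_1\,e^{-4.5r_s}\le e^{-2r_s}.$$
Take $P=P_t$. The errors sum to at most $2e^{-2t}$. ∎

**Proof of Theorem 4(b).** Let $G(\rho)$ be the correlation coefficient of a gate's outputs on two $\rho$-correlated inputs. The Fourier expansion gives $G(\rho)=\sum_{j\ge1}g_j\rho^j$ with $g_j\ge0$ and $\sum_jg_j=1$.

The derivative $G'(1)$ is the sum over inputs of the expected variance due to that input, divided by the output variance $2/9$. An input contributes variance $2/9$ unless the other inputs sum to $1$ modulo $3$, in which case it contributes none. Therefore
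$$G'(1)\ge n\big(\tfrac23-3^{-(n-1)/2}\big)>4001 .$$
So there is $\delta_0\in(0,1)$ with $1-G(1-\delta)\ge4001\delta$ for $\delta\le\delta_0$. Also, $G$ is increasing and $G(\rho)<\rho$ on $(0,1)$.

The joint law of two Bernoulli$(1/3)$ bits is determined by their correlation. Hence the correlation at a root is the $t$-fold iterate $\rho_t=G^{\circ t}(\rho)$. Starting from $\rho=1-4000^{-t}$, the iterates drop below $1-\delta_0$ within $t\ln4000/\ln4001+1$ steps. A constant number of further steps brings them below $1/4$. Thus $\rho_t\le1/4$ for large $t$, and
$$\|U_\rho F\|_2^2\le\langle F,U_\rho F\rangle=\Big(\frac{1+2\rho_t}9\Big)^t\le2^{-t}3^{-t}.\qquad∎$$

## C From noise sensitivity to width

**Lemma 6.** *Let $F:\{0,1\}^N\to\{0,1\}$ have mean $1/\Lambda$. Fix an integer $D\ge1$ and $\gamma,\rho\in(0,1)$. Set*
$$\ell=N\gamma^{-3}\ln(eD\Lambda/\gamma),\qquad b=\lceil e\ell\rceil,\qquad j=\lceil\ln(D/\gamma^3)\rceil,$$
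*and let $T_F(y\mid x)=\Lambda F(y[x])\nu(y)$. Every semidefinite model $\hat T$ of width at most $D$ satisfies*
$$1-\mathbb E_x\mathrm{TV}\big(\hat T(\cdot\mid x),T_F(\cdot\mid x)\big)\le4\gamma+\frac{\|U_\rho F\|_2}{\|F\|_2}+\sqrt{j(1-\rho)} .$$

**Proof.** Define the *overlap* of nonnegative measures $p,q$ as $\sum_y\min(p(y),q(y))$. For distributions it equals $1-\mathrm{TV}$. It cannot decrease when the same Markov kernel is applied to both measures. We bound the average overlap of $T_F$ and $\hat T$.

*Normalization.* Write $\hat T(y\mid x)=\operatorname{tr}(\phi(x)\mu(y))$ and $\bar\phi=\mathbb E_x\phi(x)$. On the range of $\bar\phi$, define
$$B_x=\bar\phi^{-1/2}\phi(x)\bar\phi^{-1/2},\qquad Q(y)=\bar\phi^{1/2}\mu(y)\bar\phi^{1/2}/\nu(y).$$
Then $\hat T(y\mid x)=\operatorname{tr}(B_xQ(y))\nu(y)$, with $\mathbb E_xB_x=I$ and $\mathbb E_y\operatorname{tr}Q(y)\le1$.

*Truncation.* Redefine $Q(y)=0$ whenever $\operatorname{tr}Q(y)>\Lambda/\gamma$. These arrays have $\nu$-measure at most $\gamma/\Lambda$, and so probability at most $\gamma$ under each $T_F(\cdot\mid x)$. The overlap drops by at most $\gamma$.

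*Smoothing.* Lemma 7 gives $s<\gamma/N$ such that $R=(U_{e^{-s}}Q)^{1/2}$ satisfies $\sum_\alpha|\alpha|\|R_\alpha\|_F^2\le\ell\gamma^2/4$. Thus
$$\sum_\alpha\|R_\alpha\|_F^2\le1,\qquad\sum_{|\alpha|>\ell}\|R_\alpha\|_F^2\le\gamma^2/4. \tag{4}$$
Apply this noise to both measures. It preserves the law of the unpointed entries under $T_F(\cdot\mid x)$, and it touches a pointed entry with probability at most $Ns\le\gamma$. It therefore moves $T_F(\cdot\mid x)$ by at most $\gamma$ in total variation. At a further cost of $\gamma$, we may compare the original $T_F(\cdot\mid x)$ with the noisy model
$$\|B_x^{1/2}R(y)\|_F^2\,\nu(y),$$
whose total mass is at most one.

*Random pointers.* Call $x$ *good* if $\operatorname{tr}B_x\le D/\gamma$. The other pointers have probability at most $\gamma$, and discarding them costs another $\gamma$.

Split $B_x^{1/2}R=S_x+S'_x$, where $S_x$ collects the Fourier sets $\alpha$ that contain at most $j$ pointed entries. A fixed $\alpha$ with $|\alpha|\le\ell$ contains more than $j$ pointed entries with probability at most
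$$\binom{|\alpha|}{j+1}b^{-(j+1)}\le e^{-(j+1)}.$$
For these $\alpha$ and good $x$, we use $\operatorname{tr}(B_xR_\alpha^2)\le(D/\gamma)\|R_\alpha\|_F^2$. For $|\alpha|>\ell$, we use $\mathbb E_xB_x=I$. By Parseval's identity and (4),
$$\mathbb E_x\Big[\mathbf 1\{x\text{ good}\}\,\mathbb E_y\|S'_x(y)\|_F^2\Big]\le\frac D\gamma e^{-(j+1)}+\frac{\gamma^2}4\le\gamma^2. \tag{5}$$

*Noise stability.* Fix $x$. Put $f(y)=\sqrt\Lambda F(y[x])$ and $g(y)=\|S_x(y)\|_F$, so that $\|f\|_2=1$ and $\|g\|_2\le1$. Since $\min(p,q)\le\sqrt{pq}$, the overlap at $x$ is at most
$$\langle f,g\rangle+\big(\mathbb E_y\|S'_x(y)\|_F^2\big)^{1/2}.$$
By (5), the second term contributes at most $\gamma$ to the average over good $x$.

For the first term, let $U$ apply $U_\rho$ to the pointed entries only, and let $(y,y')$ be the corresponding noisy pair. Since $0\preceq U\preceq I$,
$$\|g-Ug\|_2^2\le\langle g,(I-U)g\rangle=\tfrac12\mathbb E\big(g(y)-g(y')\big)^2\le\tfrac12\mathbb E\|S_x(y)-S_x(y')\|_F^2\le1-\rho^j .$$
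The last step holds because $S_x$ has degree at most $j$ in the pointed entries. As $1-\rho^j\le j(1-\rho)$,
$$\langle f,g\rangle=\langle Uf,g\rangle+\langle f,g-Ug\rangle\le\frac{\|U_\rho F\|_2}{\|F\|_2}+\sqrt{j(1-\rho)}.$$
Adding the four losses of $\gamma$ proves the lemma. ∎

**Proof of Theorem 3.** Take $F$, $P$ and $\rho$ from Theorem 4. Apply Lemma 6 with $\Lambda=3^t$, $\gamma=2^{-t}$ and $D=\lfloor\exp(3900^t)\rfloor$. Then $Nb=e^{O(t)}$ and $j=O(3900^t)$.

Since $P\ge F\ge0$, equation (2) defines a transition operator. Each of its rows is within total variation $1-\mathbb EF/\mathbb EP\le2(3/e^2)^t$ of the corresponding row of $T_F$. Hence every semidefinite model of width at most $D$ has
$$1-\mathbb E_x\mathrm{TV}\big(\hat T(\cdot\mid x),T(\cdot\mid x)\big)\le4\cdot2^{-t}+2^{-t/2}+O\big((39/40)^{t/2}\big)+2(3/e^2)^t=e^{-\Omega(t)}.$$

Every density $T(\cdot\mid x)/\nu$ is a polynomial of degree at most $k=t\cdot3003^t$ in $Nb$ bits. So the rank of $T$ is at most $(Nb+1)^k\le\exp(Ct^2\,3003^t)$ for an absolute constant $C$. The first transition has rank one.

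Given large $d$, choose the largest $t$ with $Ct^2\,3003^t\le\ln d$. Then $t=\Theta(\ln\ln d)$ and $\ln d=O(t^2\,3003^t)$. Since $3003^{1.03}<3820$, we have $(\ln d)^{1.03}\le3900^t$ for large $d$. The theorem follows. ∎

## D Auxiliary lemma

The following lemma combines entropy dissipation with the matrix form of the Stroock–Varopoulos inequality. Both are standard, and we include the argument.

**Lemma 7.** *Let $Q$ map $\{0,1\}^M$ to positive semidefinite matrices of size at most $D$. Suppose $\mathbb E\operatorname{tr}Q\le1$ and $\operatorname{tr}Q\le\Lambda$ everywhere, where $\Lambda\ge1$. For every $\eta>0$ there is $s\in(0,\eta)$ such that $R=(U_{e^{-s}}Q)^{1/2}$ satisfies*
$$\sum_\alpha|\alpha|\,\|R_\alpha\|_F^2\le\frac{\ln(eD\Lambda)}{4\eta}.$$

**Proof.** Assume $Q\not\equiv0$ and restrict to the range of $\mathbb EQ$. Then $Q_s=U_{e^{-s}}Q$ is positive definite everywhere for $s>0$. Let $J(s)=\mathbb E\operatorname{tr}(Q_s\ln Q_s)$, which is continuous on $[0,\infty)$ and differentiable for $s>0$.

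We have $J(0)\le\ln\Lambda$. The inequality $\lambda\ln\lambda\ge-\lambda\ln D-1/D$ gives $J(s)\ge-\ln D-1$. By the mean value theorem, some $s\in(0,\eta)$ has $-J'(s)\le\ln(eD\Lambda)/\eta$.

For Hermitian matrix valued functions, define
$$\mathcal E(A,B)=\sum_\alpha|\alpha|\operatorname{tr}(A_\alpha B_\alpha)=\frac12\sum_{j=1}^M\mathbb E\operatorname{tr}\big[(A(y)-A(y^j))(B(y)-B(y^j))\big],$$
where $y^j$ is $y$ with bit $j$ resampled. Differentiation gives $-J'(s)=\mathcal E(Q_s,\ln Q_s)$.

For positive numbers, Cauchy–Schwarz gives $(\lambda-\kappa)(\ln\lambda-\ln\kappa)\ge4(\sqrt\lambda-\sqrt\kappa)^2$. Let $A=\sum_a\lambda_a\Pi_a$ and $B=\sum_{a'}\kappa_{a'}\Pi'_{a'}$ be spectral decompositions of positive definite matrices. Summing the scalar inequality with weights $\operatorname{tr}(\Pi_a\Pi'_{a'})\ge0$ yields
$$\operatorname{tr}[(A-B)(\ln A-\ln B)]\ge4\|\sqrt A-\sqrt B\|_F^2 .$$
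Therefore $-J'(s)\ge4\mathcal E(R,R)$, which proves the claim. ∎
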